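\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\sect}{sect}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\LARGE\textbf{The degree needed to widen the convergence region of iterations for the matrix sector function}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quotation}
\noindent\textbf{Abstract} Karp and Lin proved that Pad\'e iterations for the matrix $p$-sector function converge in the region $|1-x^p|<1$. We ask how much this region can be enlarged by other iterations of the same form $x\mapsto x\,r(x^p)$, with $r$ rational. Let $p\ge3$, $N\ge2$ and $0<\eta\le1$. We prove that the least degree of $r$ giving order at least $N$ and convergence to the sector function throughout $|\arg x^p|<\pi-\eta$ is
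\[
\frac N2+\frac{2}{\pi\eta}\log\Bigl(1+2\cos\frac\pi p\Bigr)\log\min\Bigl(N,\frac1\eta\Bigr)+O\Bigl(\frac1\eta\Bigr),
\]
where the implied constant depends only on $p$. The lower bound allows arbitrary complex coefficients. The upper bound is attained by multipoint Pad\'e approximants to a modification of $z^{-1/p}$.

\noindent\textbf{Keywords:} matrix sector function; rational matrix iteration; convergence region; lower bound; multipoint Pad\'e approximation

\noindent{\small\textbf{AMS subject classifications} 65F60; 41A20; 41A21}
\end{quotation}

\section{\textbf{Introduction}}

Fix an integer $p\ge2$ and put $\omega=e^{2\pi i/p}$. If $A^p$ has no eigenvalue in $(-\infty,0]$, the matrix sector function \cite{shieh,hig} is
\[
\sect_p(A)=A(A^p)^{-1/p},
\]
with the principal root. It replaces each eigenvalue by the nearest $p$th root of unity, and $\sect_2$ is the sign function. The rational maps that share the symmetry $\sect_p(\omega x)=\omega\sect_p(x)$ give the iterations
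\begin{equation}\label{it}
x_{l+1}=h(x_l):=x_l\,r(x_l^p),\qquad r=P/Q,
\end{equation}
where $P$ and $Q$ are coprime polynomials. We write $\deg r=\max(\deg P,\deg Q)$. When $r$ is a constant plus a sum of simple fractions, $\deg r$ is the number of shifted linear systems solved in one matrix step.

Laszkiewicz and Zi\k{e}tak \cite{lz}, extending the work of Kenney and Laub \cite{kl} on $p=2$, took for $r$ the $[k/m]$ Pad\'e approximant to $z^{-1/p}$ at $z=1$. Their conjecture on its convergence was settled by Karp and Lin \cite{karp}.

\begin{theorem}[Karp and Lin]\label{KL}
Let $k\ge m-1\ge0$. If $|1-x_0^p|<1$, then the $[k/m]$ Pad\'e iteration satisfies
\[
|1-x_l^p|\le|1-x_0^p|^{(k+m+1)^l}.
\]
\end{theorem}

The whole Pad\'e table is treated in \cite{gklz}, and a dual family in \cite{z}. Iannazzo \cite{ian} showed that Halley's method, the case $[1/1]$, converges on the larger set $|\arg x_0^p|<\pi/2$. These regions cover at most half of the angle $|\arg x_0^p|<\pi$ in which $\sect_p$ is defined.

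For $p=2$ the rest of the angle costs nothing. The $[m/m]$ iterations converge wherever the sign function is defined \cite{kl}, and they have the least degree sum for their order \cite{gip}. For $p\ge3$ the computed regions have fractal boundaries; see for example \cite{gaw}. Attracting basins of rational maps are known to approximate very general sets \cite{fhlt}, but we know of no earlier estimate of the degree that a wide sector of convergence requires.

Let $N\ge2$ be an integer and $0<\eta\le1$. Call a rational function $r$ with complex coefficients \emph{$(N,\eta)$-admissible} if
\begin{itemize}
\item[(i)] $h(x)=1+O((x-1)^N)$ as $x\to1$;
\item[(ii)] $x_l\to\sect_p(x_0)$ for every $x_0\ne0$ with $|\arg x_0^p|<\pi-\eta$.
\end{itemize}
Let $D_p(N,\eta)$ be the least degree of such a function. Condition (i) alone requires degree $\lfloor N/2\rfloor$, which a diagonal Pad\'e approximant attains. Our purpose is to find how much condition (ii) adds.

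\begin{theorem}\label{main}
Let $p\ge3$ and $\kappa=\log(1+2\cos(\pi/p))$. There is a constant $C_p$ such that, for all $N\ge2$ and $0<\eta\le1$,
\begin{equation}\label{mainf}
\left|D_p(N,\eta)-\frac N2-\frac{2\kappa}{\pi\eta}\log\min\Bigl(N,\frac1\eta\Bigr)\right|\le\frac{C_p}{\eta}.
\end{equation}
Moreover,
\begin{equation}\label{expl}
D_p(N,\eta)\ge\frac1p\cot\frac\pi p\,\cot\frac\eta2 .
\end{equation}
\end{theorem}

Thus the excess over the Pad\'e degree is determined asymptotically, with its constant, whenever $N\to\infty$ and $\eta\to0$, at any relative speed. For fixed $N$ it is of exact order $1/\eta$ as $\eta\to0$. The expression for $\kappa$ vanishes at $p=2$, in agreement with \cite{kl}. The iterations that we construct also satisfy an estimate like that of Theorem~\ref{KL} on the whole sector; see \eqref{rate}.

The lower bound starts from a computation of Karp and Lin. They showed that for a Pad\'e iteration the polynomial
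\begin{equation}\label{T}
T=PQ+pz(P'Q-PQ')
\end{equation}
has all its zeros at $z=1$. We show that a wide sector forces $T$ to have many other zeros. The upper bound uses Stieltjes functions and Schwarz's lemma, as \cite{karp} does. It also uses two classical devices: the duality of Markov's moment problem \cite{kn}, and the construction of multipoint Pad\'e approximants by Gaussian quadrature \cite{gl}.

\section{\textbf{Main Results}}

From now on $p\ge3$, $N\ge2$ and $0<\eta\le1$. The positive constants $c,C,C_j$, and those implied in $O$-estimates other than Taylor expansions, depend only on $p$. We put
\[
\theta=\pi-\eta,\qquad \gamma=\frac{\pi}{2\theta},\qquad \beta=\frac{2\pi}p,\qquad
\sigma=\frac{\pi+\eta}p,\qquad M=\min\Bigl(N,\frac1\eta\Bigr),
\]
and $\Sigma=\{s:|\Im s|<\theta\}$. Note that $\theta>2$, $\frac12<\gamma<\frac34$, $\sigma<\pi/2$ and $\eta\log M\le1$.

We use Harnack's inequality and the two-constants theorem \cite{ran}, together with two elementary facts. If $F$ is holomorphic in a disc of radius $R$ about $s_0$ and $\Im F$ stays in an interval of length $w$, then Schwarz's lemma gives
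\begin{equation}\label{bloch}
|F'(s_0)|\le\frac{2w}{\pi R}.
\end{equation}
Also, for real $u$ and $|y|<\pi/2$,
\begin{equation}\label{green}
-\log\Bigl|\tanh\frac{u+iy}2\Bigr|=\artanh\frac{\cos y}{\cosh u}\ge\frac{\cos y}{\cosh u}.
\end{equation}

The first five lemmas give the lower bounds. In them $r$ is $(N,\eta)$-admissible of degree $d$, and
\[
H(s)=h(e^{s/p})=e^{s/p}r(e^s),\qquad\text{so that}\quad H(s+2\pi i)=\omega H(s).
\]

\begin{lemma}\label{trap}
In $\Sigma$ the function $H$ is finite and nonzero, $|\arg H|<\sigma$, and $|\arg r(e^s)|<\beta$. The function $\psi=p\log H$ satisfies $\psi(s)=O(s^N)$ at $0$ and $|\psi'(s)|\le10$ for $|\Im s|\le\pi/2$. Both $P$ and $Q$ have degree $d$, and all their zeros have the form $-e^{u+iy}$ with $|y|\le\eta$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the basin of $1$ under $h$ on the Riemann sphere. It is open, it is mapped into itself, and it contains $S=\{x\ne0:|\arg x|<\theta/p\}$. It misses $\omega S$ and $\bar\omega S$, which lie in other basins. Being open, it also misses $0$ and $\infty$. The set $h(S)\subset\mathcal B$ is open and connected and contains $1$, so it lies in $|\arg x|<\sigma$.

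Hence $|\Im\psi|<\pi+\eta$ in $\Sigma$. The bound for $\arg r$ follows from $r(e^s)=e^{(\psi(s)-s)/p}$. The expansion of $\psi$ is (i), and the bound for $\psi'$ is \eqref{bloch} with $R=\pi/2-1$ and $w=2\pi+2$.

Suppose that $r(z)$ is asymptotic to a nonzero multiple of $z^j$ at $0$ or at $\infty$. Then $\psi'\to1+pj$ uniformly at the corresponding end of $\Sigma$. Integrating across the strip gives $|1+pj|\le(\pi+\eta)/\theta<2$. Since $p\ge3$, this forces $j=0$. The assertions on $P$ and $Q$ follow.
\end{proof}

\begin{lemma}\label{lexpl}
We have $d\ge p^{-1}\cot(\pi/p)\cot(\eta/2)$.
\end{lemma}

\begin{proof}
By (i), $r(1)=1$ and $r'(1)=-1/p$. The logarithmic derivative of $(P-\omega Q)/(P-\bar\omega Q)$ at $z=1$ is therefore
\[
-\frac1p\Bigl(\frac1{1-\omega}-\frac1{1-\bar\omega}\Bigr)=-\frac ip\cot\frac\pi p .
\]
It is also a sum of at most $2d$ terms $\pm1/(1-v)$, where $r(v)=\omega^{\pm1}$. By Lemma~\ref{trap}, $v=-te^{iy}$ with $t\ge0$ and $|y|\le\eta$. So
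\[
\Bigl|\Im\frac1{1-v}\Bigr|=\frac{t|\sin y|}{1+2t\cos y+t^2}\le\frac12\tan\frac\eta2 ,
\]
and comparison of imaginary parts proves the lemma.
\end{proof}

To reach the sharp constant we count the zeros of $PQ$ of large and of small modulus. For $v=-e^{u+iy}$ with $|y|\le\pi/2$, the function
\[
\chi(v,\tau)=\Re\frac{e^\tau}{e^\tau-v}=\frac12+\frac{\sinh(\tau-u)}{2(\cosh(\tau-u)+\cos y)}
\]
increases from $0$ to $1$ as $\tau$ runs over $\mathbb R$. Define, counting multiplicities here and below,
\[
n_-(\tau)=\sum_{P(v)Q(v)=0}\chi(v,\tau),\qquad n_+(\tau)=\sum_{P(v)Q(v)=0}(1-\chi(v,\tau)).
\]
We have $\psi'(0)=0$ and $\psi'(u)\to1$ as $u\to\pm\infty$. If $M\ge10$, we may therefore let $\tau_+$ be the least positive solution, and $\tau_-$ the greatest negative solution, of
\[
|\psi'(\tau)|=10e^{-M}.
\]

\begin{lemma}\label{excess}
We have $2d+1\ge N$. If $M\ge10$, then $|\tau_\pm|>1/4$ and
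\begin{equation}\label{exc}
n_+(\tau_+)+n_-(\tau_-)\le 2d+1-N+2M.
\end{equation}
\end{lemma}

\begin{proof}
With $T$ as in \eqref{T}, $\psi'(s)$ is the value of $T/(PQ)$ at $z=e^s$. The polynomial $T$ has degree $2d$, is nonzero at $0$, and vanishes at least $N-1$ times at $1$. Hence $2d+1\ge N$.

Form $T^*$ from $T$ by replacing each factor $z-v$ having $\Re v>0$ with $z+\bar v$. Then $|T^*|=|T|$ on the imaginary axis. By Lemma~\ref{trap} and the maximum principle,
\[
V=\log\frac{10|PQ|}{|T^*|}
\]
is a nonnegative harmonic function in the right half-plane. There $T/T^*$ is a Blaschke product containing the factor $((z-1)/(z+1))^{N-1}$. For $\tau=\tau_\pm$ it follows that
\begin{equation}\label{VM}
V(e^\tau)+(N-1)\log\coth\frac{|\tau|}2\le M.
\end{equation}
Since $M\le2(N-1)$, this gives $\tanh(|\tau|/2)\ge e^{-2}$, and so $|\tau|>1/4$.

Harnack's inequality in the half-plane gives $x|\nabla V(x)|\le V(x)$ for $x>0$. Thus
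\[
\Bigl|\sum_{T^*(v)=0}\chi(v,\tau)-n_-(\tau)\Bigr|=\Bigl|\frac d{d\tau}V(e^\tau)\Bigr|\le V(e^\tau).
\]
As $\deg T^*=\deg PQ$, we obtain
\[
n_+(\tau_+)+n_-(\tau_-)\le\sum_{T^*(v)=0}\bigl(1-\chi(v,\tau_+)+\chi(v,\tau_-)\bigr)+V(e^{\tau_+})+V(e^{\tau_-}).
\]
Each term of the sum is at most $1$. Moreover, $N-1$ of the terms come from $v=-1$, and each of these equals
\[
\sum_\pm\frac1{1+e^{|\tau_\pm|}}\le\sum_\pm\log\coth\frac{|\tau_\pm|}2 .
\]
Now \eqref{VM} yields \eqref{exc}.
\end{proof}

The function $H$ remains nearly constant for a long way beyond $\tau_+$.

\begin{lemma}\label{flat}
Let $M\ge10$, $\tau=\tau_+$ and $\ell=\gamma^{-1}\log M$. For $\tau\le u\le\tau+\ell$ and $|y|\le\pi/2$,
\[
\Bigl|\frac{H(u+iy)}{H(\tau)}-1\Bigr|\le C\exp\bigl(-ce^{\gamma(\tau+\ell-u)}\bigr).
\]
\end{lemma}

\begin{proof}
Since $|\Im(\psi-\psi(\tau))|<3\pi$, the function $W=\tanh((\psi-\psi(\tau))/12)$ maps $\Sigma$ into the unit disc. On the segment $[\tau-\frac14,\tau]$ we have $|\psi'|\le10e^{-M}$, and hence $|W|\le e^{-M}$. Let $\Omega$ be the harmonic measure of this segment in its complement in $\Sigma$. The two-constants theorem gives $|W|\le e^{-M\Omega}$.

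Comparison with the disc $|s-\tau|<2$ shows that $\Omega\ge c$ for $|s-\tau|\le1$. The Green function $G(s)=-\log|\tanh(\gamma(s-\tau)/2)|$ of $\Sigma$ is at most $C$ on $|s-\tau|=1$, so $\Omega\ge cG$ outside this circle. By \eqref{green}, in the stated range,
\[
M\Omega(u+iy)\ge cMe^{-\gamma(u-\tau)}=ce^{\gamma(\tau+\ell-u)}.
\]
In particular $|W|\le e^{-c}$ there. Since $H/H(\tau)=\exp((12/p)\artanh W)$, we get $|H/H(\tau)-1|\le C|W|$, as required.
\end{proof}

Over this range $H$ passes from about $H(\tau)$ to about $\omega H(\tau)$ in crossing the line $\Im s=\pi$. The next lemma counts the zeros and poles that this requires.

\begin{lemma}\label{count}
If $M\ge10$, then
\[
n_\pm(\tau_\pm)\ge\frac{2\kappa}{\pi\eta}\log M-\frac C\eta .
\]
\end{lemma}

\begin{proof}
The function $1/r(1/z)$ is also admissible, since it generates the map $1/h(1/x)$. Passing to it replaces $\psi(s)$ by $-\psi(-s)$ and interchanges the two assertions. So we treat only $\tau=\tau_+$. Put $I=[\tau,\tau+\ell]$ and
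\[
H_0=\frac{H}{|H(\tau)|},\qquad a=e^{-i\sigma},\qquad b=e^{i(\sigma+\beta)},\qquad Z=\frac{H_0-a}{H_0-b}.
\]
On $\Sigma$ and on $\Sigma+2\pi i$ the argument of $H_0$ lies in $(-\sigma,\sigma+\beta)$. Because $p\ge3$, this interval has length at most $(4\pi+2)/3<2\pi$. So in both strips $H_0$ omits the rays from $0$ through $a$ and through $b$.

Let $\Pi=\{\pi/2\le\Im s\le3\pi/2\}$, and let $\mathcal A_a$ and $\mathcal A_b$ be the sets of solutions of $H_0=a$ and $H_0=b$ in $\Pi$. They lie in $|\Im s-\pi|\le\eta$. They are finite, because $H_0(s)e^{-s/p}$ has finite nonzero limits at both ends of $\Pi$.

Let $F$ be any of $H_0-a$, $1-b/H_0$ and $Z$. Because of the omitted rays, $\arg F$ has oscillation at most $4\pi$ in each of $\Sigma$ and $\Sigma+2\pi i$. By \eqref{bloch}, $|F'/F|\le C$ on $\partial\Pi$. At each end of $\Pi$ the function $F'/F$ tends to $0$ or $\pm1/p$, and $Z'/Z$ tends to $0$ exponentially.

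\emph{Step 1: comparison with $n_+$.} For $s=u+i(\pi+y)\in\Pi$ put
\[
w=-e^{s-\tau}=|w|e^{iy},\qquad \varphi(s)=\frac w{1+w}.
\]
Since $\Re w\ge0$, the function $\varphi$ is holomorphic on $\Pi$ and differs from $\mathbf 1_{u>\tau}$ by at most $e^{-|u-\tau|}$. Integrate $\varphi F'/(2\pi iF)$ around $\Pi\cap\{|u|\le R\}$ with $R$ large. Up to $O(1)$, the real part of the integral is $1/(2\pi)$ times the difference of the increments of $\arg F$ along two horizontal segments. It is therefore $O(1)$.

The poles in $\Pi$ of $H_0-a$ and of $1-b/H_0$ correspond under $v=e^s$ to the zeros of $Q$ and of $P$, respectively. Also $\Re\varphi(s)=1-\chi(e^s,\tau)$. The residue theorem for these two functions gives
\begin{equation}\label{s1}
\sum_{s\in\mathcal A_a\cup\mathcal A_b}\Re\varphi(s)=n_+(\tau)+O(1).
\end{equation}

\emph{Step 2: the jump of $\log|Z|$.} Let $\Psi(s)=\log(1+w)-\log(1+e^{-\ell}w)$, with principal logarithms. If $|y|\le\eta$, then
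\begin{equation}\label{s2}
|\Im\Psi|\le|\arg(1+w)|\le\frac{|\Im w|}{1+\Re w}
\le\tan\eta\,\Bigl(1-\frac1{1+\Re w}\Bigr)\le\tan\eta\;\Re\varphi .
\end{equation}
Throughout $\Pi$, with $\lambda(u)=\int_{-\infty}^u\mathbf 1_I$, we have
\[
\Psi(s)=\lambda(u)+iy\mathbf 1_I(u)+O\bigl(e^{-|u-\tau|}+e^{-|u-\tau-\ell|}\bigr).
\]
Insert this in the residue formula
\[
\sum_{\mathcal A_a}\Psi-\sum_{\mathcal A_b}\Psi
=\frac1{2\pi i}\Bigl(\int_{\Im s=\pi/2}-\int_{\Im s=3\pi/2}\Bigr)\Psi\frac{Z'}Z\,du
\]
and take imaginary parts. The error term contributes $O(1)$. So does $iy\mathbf 1_I$, which produces increments of $\arg Z$. Write
\[
J(u)=\log|Z(u+3\pi i/2)|-\log|Z(u+\pi i/2)| .
\]
Since $J(+\infty)=0$, the term $\lambda$ contributes $\frac1{2\pi}\int\lambda J'=-\frac1{2\pi}\int_IJ$. Together with \eqref{s1} and \eqref{s2}, this proves
\begin{equation}\label{s3}
\frac1{2\pi}\int_IJ(u)\,du\le n_+(\tau)\tan\eta+C.
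\end{equation}

\emph{Step 3: the size of the jump.} The function $q(\zeta)=|\zeta-a|/|\zeta-b|$ is bounded and Lipschitz on the convex sector $|\arg\zeta|\le\sigma$, with constants depending only on $p$. The relation $H_0(s+2\pi i)=\omega H_0(s)$ gives
\[
e^{-J(u)}=q\bigl(H_0(u+\pi i/2)\bigr)\,q\bigl(\overline{H_0(u-\pi i/2)}\bigr).
\]
Write $H_0(\tau)=e^{it}$ with $|t|<\sigma$. As $\cos t>\cos\sigma>\cos(\sigma+\beta)$,
\[
q(e^{it})q(e^{-it})=\frac{\cos t-\cos\sigma}{\cos t-\cos(\sigma+\beta)}
\le\frac{\sin^2(\sigma/2)}{\sin^2((\sigma+\beta)/2)}\le e^{-2\kappa}+C\eta .
\]
In the last step we used
\begin{equation}\label{kappa}
\frac{\sin(\pi/2p)}{\sin(3\pi/2p)}=\frac1{1+2\cos(\pi/p)}=e^{-\kappa}.
\end{equation}
By Lemma~\ref{flat}, therefore,
\[
J(u)\ge2\kappa-C\eta-C\exp\bigl(-ce^{\gamma(\tau+\ell-u)}\bigr),\qquad u\in I.
\]
Since $\ell=2\log M+O(1)$ and $\eta\ell\le2$, we get $\int_IJ\ge4\kappa\log M-C$. Substitute this in \eqref{s3}, and use $\cot\eta=1/\eta+O(1)$ and $\log M\le1/\eta$.
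\end{proof}

\begin{theorem}\label{lower}
Every $(N,\eta)$-admissible function $r$ satisfies
\[
\deg r\ge\frac N2+\frac{2\kappa}{\pi\eta}\log M-\frac C\eta .
\]
\end{theorem}

\begin{proof}
If $M<10$, this follows from $2d+1\ge N$. Otherwise combine \eqref{exc} with Lemma~\ref{count} and $M\le1/\eta$.
\end{proof}

We turn to the construction. Its first step replaces $z^{-1/p}$ by a Stieltjes function with the same first $N$ Taylor coefficients at $1$ and a shorter cut. Put
\[
L=2\log(16N),\qquad \delta(u)=e^{-L/2}\cosh(u/2).
\]
Then $\delta(u)\le e^{(|u|-L)/2}$ for all $u$, and $\delta(u)\ge\frac12$ for $|u|\ge L$.

\begin{lemma}\label{model}
There is a real measurable function $\xi$, with $\xi=0$ outside $[-L,L]$ and $|\xi-1|\le\delta/2$ on $[-L,L]$, such that
\[
f(z)=\exp\Bigl(\frac1p\int_0^\infty\xi(\log t)\Bigl(\frac1{z+t}-\frac1{1+t}\Bigr)dt\Bigr)
\]
satisfies $f(z)=z^{-1/p}+O((z-1)^N)$ as $z\to1$.
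\end{lemma}

\begin{proof}
The choice $\xi\equiv1$ gives $z^{-1/p}$. So we need
\[
\int_0^\infty\frac{\xi(\log t)-1}{(1+t)^j}\,dt=0,\qquad 2\le j\le N.
\]
Substitute $t=e^u=\tan^2(\phi/2)$, so that $\sin\phi=\sech(u/2)$. The conditions become $\int_0^\pi(\xi-1)\,q\sin\phi\,d\phi=0$ for every real cosine polynomial $q$ of degree at most $N-2$. The range $|u|\le L$ becomes $E=[\phi_0,\pi-\phi_0]$, where $\phi_0=2\arctan e^{-L/2}\le1/(8N)$.

Estimating the Fourier coefficients of $q$ gives
\[
\|q\|_\infty\le N\int_0^\pi|q|\le N\int_E|q|+\tfrac14\|q\|_\infty .
\]
Hence
\[
\Bigl|\int_{[0,\pi]\setminus E}q\sin\phi\,d\phi\Bigr|\le\phi_0^2\|q\|_\infty\le\frac1{32N}\int_E|q| .
\]
By the Hahn--Banach theorem there is a real function $\zeta$ with $|\zeta|\le1/(32N)$ such that the integral on the left equals $\int_E\zeta q$ for all these $q$. Take $\xi=1+\zeta/\sin\phi$ on $E$.
\end{proof}

We record three properties of $f$. For $0<y<\pi$ let
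\[
\mathcal P[g](u+iy)=\frac1{2\pi}\int_{\mathbb R}\frac{g(v)\sin y}{\cosh(u-v)+\cos y}\,dv
\]
be the Poisson integral in the strip with data $g$ on the upper edge and $0$ on the lower edge. We have $\mathcal P[1]=y/\pi$. Also $\mathcal P[\delta]\le\delta(u)$, by comparison with the positive harmonic function $\delta(u)\sin(y/2)$. The definition of $f$ gives $-\arg f(e^s)=(\pi/p)\mathcal P[\xi](s)$. Therefore
\begin{gather}
0\le-\arg f(e^{u+iy})\le\frac{3y}{2p},\label{f1}\\
-\arg f(e^{u+i\theta})\le\frac{\theta+\varepsilon(u)}p,\qquad
\varepsilon(u):=\tfrac12\min(\theta,\pi\delta(u)).\label{f2}
\end{gather}
By \eqref{f1}, $\Im f\le0$ in the upper half-plane. Off $[-e^L,-e^{-L}]$ the function $f$ is holomorphic, also at $\infty$, and it is real on the real axis. Nevanlinna's representation \cite{kn} thus reads
\begin{equation}\label{f3}
f(z)=f(\infty)+\int_{[e^{-L},e^L]}\frac{d\mu(t)}{z+t},\qquad f(\infty)>0,\quad\mu\ge0.
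\end{equation}
The support of $\mu$ is infinite, since the boundary values of $f$ are nonreal almost everywhere on the cut.

\begin{lemma}\label{interp}
There are constants $C_0,C_1$ with the following property. Let the list of real numbers $u_1,\dots,u_{2d}$ contain $L$, and contain $0$ at least $N$ times. Suppose that
\begin{equation}\label{nodes}
\sin\frac\eta2\,\sum_{j=1}^{2d}\sech\frac{u-u_j}2\ge\kappa+C_0(\eta+\delta(u))
\qquad\text{for }|u|\le L+C_1.
\end{equation}
Then there is a function
\begin{equation}\label{pf}
r(z)=a_0+\sum_{j=1}^d\frac{a_j}{z+t_j},\qquad a_0,a_j,t_j>0,
\end{equation}
for which $\psi(s)=s+p\log r(e^s)$ maps $\Sigma$ into itself and is $O(s^N)$ at $0$.
\end{lemma}

\begin{proof}
Let $\Delta(t)=\prod_j(t+e^{u_j})$. Take the $d$-point Gaussian quadrature measure of $d\mu/\Delta$ and multiply it by $\Delta$. The result is a positive measure with $d$ atoms $t_j\in[e^{-L},e^L]$. It agrees with $\mu$ on $q/\Delta$ for every polynomial $q$ of degree less than $2d$. Putting it in place of $\mu$ in \eqref{f3} gives a function \eqref{pf}, with $a_0=f(\infty)$, that interpolates $f$ at the points $e^{u_j}$ with multiplicity. By Lemma~\ref{model}, $\psi(s)=O(s^N)$.

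For $0<y<\pi$ we have $-y\le\arg r(e^{u+iy})\le0$. It suffices to prove that
\begin{equation}\label{goal}
\arg r(e^{u+i\theta})\ge-\frac{2\theta}p\qquad\text{for all real }u.
\end{equation}
Indeed, the bounded harmonic function $\Im\psi$ then lies in $[-\theta,\theta]$ on the upper edge of $\Sigma$, and by conjugation on the lower edge. The maximum principle gives $\psi(\Sigma)\subset\Sigma$.

\emph{Step 1: large $|u|$.} Let $z=e^{u+i\theta}$. If $u<-L-C_1$, every term of \eqref{pf} has argument in $[-\arcsin e^{-C_1},0]$. For the other end, note that $r(e^L)=f(e^L)\le2^{3/(2p)}a_0\le2a_0$. This gives $\sum_{j\ge1}a_j\le2e^La_0$, and so $|r(z)/a_0-1|\le2/(e^{C_1}-1)$ if $u>L+C_1$. Fix $C_1$ so large that \eqref{goal} follows in both cases.

\emph{Step 2: the interpolation error.} Put
\[
w(s)=\frac{r(e^s)}{f(e^s)},\qquad Y=\frac{w-1}{w-\omega},\qquad B(s)=\prod_{j=1}^{2d}\tanh\frac{s-u_j}4 .
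\]
In the strip $|\Im s|<\pi$ we have $|\arg w|<\pi$. So $\tanh(\frac14\log w)$ is bounded by $1$ there, and it vanishes at the zeros of the Blaschke product $B$. Hence
\begin{equation}\label{crude}
|\tanh(\tfrac14\log w)|\le|B| .
\end{equation}
Now restrict to $0<\Im s<\pi$. By \eqref{f1}, $-\pi<\arg w\le3\beta/4$, so that $|w-\omega|\ge c\max(1,|w|)$ and $|Y|\le C$. Where $|B|\le\frac12$, \eqref{crude} gives $|w-1|\le C|B|$. Thus $Y/B$ is holomorphic and bounded by $C$ in this strip.

On the upper edge $|B|=1$ and $r$ is real, so $\arg w\equiv\xi\beta/2\pmod\pi$ almost everywhere. At such points
\[
|w-1|^2-|w-\omega|^2=2|w|\bigl(\cos(\arg w-\beta)-\cos(\arg w)\bigr)\le C|w|\,|\xi-1| .
\]
Since $|\xi-1|\le2\delta$ on all of $\mathbb R$, we get $\log|Y/B|\le C\delta$ almost everywhere on the upper edge. The lower edge has harmonic measure $\eta/\pi$ at $u+i\theta$. We bound $\log|Y/B|$ by the Poisson integral of its boundary values and use $\mathcal P[\delta]\le\delta$. Then \eqref{green} and \eqref{nodes} give
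\begin{equation}\label{Y}
\log|Y(u+i\theta)|\le-\kappa-(C_0-C)(\eta+\delta(u)),\qquad|u|\le L+C_1,
\end{equation}
where $C$ does not depend on $C_0$.

\emph{Step 3: the argument of $r$.} Fix $|u|\le L+C_1$ and put
\[
\alpha=\frac{\theta-\varepsilon(u)}p\in\Bigl[\frac1p,\frac\pi p\Bigr],\qquad
K=\frac{\sin(\alpha/2)}{\sin((\alpha+\beta)/2)}<1 .
\]
By \eqref{kappa}, $\log K\ge-\kappa-C(\eta+\delta(u))$. So for $C_0$ large, \eqref{Y} places $w(u+i\theta)$ in the disc $\{\zeta:|\zeta-1|<K|\zeta-\omega|\}$, which contains $1$.

This disc misses the ray $\arg\zeta=-\alpha$. Indeed, on that ray, with $X=\frac12(|\zeta|+|\zeta|^{-1})\ge1$,
\[
\frac{|\zeta-1|^2}{|\zeta-\omega|^2}=\frac{X-\cos\alpha}{X-\cos(\alpha+\beta)}\ge K^2 .
\]
As the disc is convex and $\arg w>-\pi$, it follows that $\arg w(u+i\theta)>-\alpha$. Combining this with \eqref{f2} proves \eqref{goal}.
\end{proof}

It remains to satisfy \eqref{nodes} with few nodes.

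\begin{theorem}\label{upper}
There is an $(N,\eta)$-admissible function of the form \eqref{pf} with
\[
\deg r\le\frac N2+\frac{2\kappa}{\pi\eta}\log M+\frac C\eta .
\]
For $x_0\ne0$ with $|\arg x_0^p|<\pi-\eta$, its iterates stay in this set and satisfy, with principal powers,
\begin{equation}\label{rate}
\left|\frac{1-(x_l^p)^\gamma}{1+(x_l^p)^\gamma}\right|\le
\left|\frac{1-(x_0^p)^\gamma}{1+(x_0^p)^\gamma}\right|^{N^l}.
\end{equation}
\end{theorem}

\begin{proof}
We choose the nodes symmetrically about $0$. For a suitable $C_2$, condition \eqref{nodes} then follows from
\begin{equation}\label{need}
\sum_j\sech\frac{u-u_j}2\ge\frac{2\kappa}\eta+C_2+\frac{C_2}\eta e^{(u-L)/2},\qquad0\le u\le L+C_1 .
\end{equation}
Define $\rho$ by $2\pi\rho-1=2\kappa/\eta+C_2$. Put $L_0=2\log(N/M)\ge0$, so that $L-L_0=2\log(16M)$. The list of nodes consists of
\begin{itemize}
\item the point $0$, taken $N$ or $N+1$ times so that the total is even;
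\item the points $\pm(L_0+j/\rho)$ for the integers $0\le j\le\rho(L-L_0)$;
\item the points $\pm L_0$ and $\pm L$, each taken a further $\lceil C_3/\eta\rceil$ times.
\end{itemize}
We verify \eqref{need} for large $C_3$, using $e^{-|v|}\le\sech v\le2e^{-|v|}$.

Let $L_0\le u\le L$. The function $\sech(v/2)$ is unimodal, with maximum $1$ and integral $2\pi$. So the full lattice $L_0+\mathbb Z/\rho$ would contribute at least $2\pi\rho-1$. Its points outside $[L_0,L]$ contribute at most
\[
\frac C\eta\bigl(e^{-(u-L_0)/2}+e^{-(L-u)/2}\bigr).
\]
If $C_3\ge C+C_2$, the multiple nodes at $L_0$ and $L$ supply this amount and also the last term of \eqref{need}.

In the other two ranges we use only that the right side of \eqref{need} is at most $C/\eta$. For $L\le u\le L+C_1$, the nodes at $L$ contribute at least $C_3e^{-C_1/2}/\eta$. For $0\le u<L_0$ we have $M=1/\eta$ and $N=e^{L_0/2}/\eta$. The nodes at $0$ and $L_0$ then contribute at least
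\[
\frac1\eta\bigl(e^{(L_0-u)/2}+C_3e^{-(L_0-u)/2}\bigr)\ge\frac{2\sqrt{C_3}}\eta .
\]
So \eqref{need} holds when $C_3$ is large. Since $\rho=\kappa/(\pi\eta)+O(1)$ and $\log M\le1/\eta$, the number of nodes is
\[
2d=N+4\rho\log(16M)+O(1/\eta)=N+\frac{4\kappa}{\pi\eta}\log M+O(1/\eta).
\]

Take $r$ and $\psi$ from Lemma~\ref{interp}. Condition (i) holds because $\psi(s)=O(s^N)$. The map $s\mapsto\tanh(\gamma s/2)$ takes $\Sigma$ conformally onto the unit disc, so Schwarz's lemma gives
\[
|\tanh(\gamma\psi(s)/2)|\le|\tanh(\gamma s/2)|^N,\qquad s\in\Sigma .
\]
Write $x_0=\sect_p(x_0)e^{s_0/p}$ with $s_0\in\Sigma$. Then $x_l=\sect_p(x_0)e^{s_l/p}$, where $s_{l+1}=\psi(s_l)\in\Sigma$. Iterating the last inequality yields \eqref{rate} and $s_l\to0$, which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Theorems~\ref{lower} and~\ref{upper} give \eqref{mainf}, and Lemma~\ref{lexpl} gives \eqref{expl}.
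\end{proof}

Together, the two parts of Theorem~\ref{main} fix the order of the excess for every $N$.

\begin{corollary}\label{cor}
For each $p\ge3$ there is $\eta_p>0$ such that, for all $0<\eta\le\eta_p$ and $N\ge2$,
\[
\frac c\eta\log\min\Bigl(N,\frac1\eta\Bigr)\le D_p(N,\eta)-\frac N2\le\frac C\eta\log\min\Bigl(N,\frac1\eta\Bigr).
\]
\end{corollary}

\begin{proof}
Choose $M_0\ge2$ with $(\kappa/\pi)\log M_0\ge C_p$, and let $\eta\le1/M_0$. Then $M\ge2$, so \eqref{mainf} gives the upper bound. It also gives the lower bound if $M\ge M_0$. Otherwise $M=N<M_0$, and the lower bound follows from \eqref{expl} once $\eta$ is small.
\end{proof}

\textbf{Remark.} For $p\ge3$, raising the order within the Pad\'e family therefore never gives convergence to $\sect_p$ on all of $|\arg x^p|<\pi-\eta_p$. The $[m/m]$ iteration has order $N=2m+1$ and degree less than $N/2$, so Corollary~\ref{cor} excludes it. For $k\ne m$ the approximant has a zero or a pole at infinity, so Lemma~\ref{trap} excludes it.

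\medskip

\textbf{Remark.} The convergence in \eqref{rate} is locally uniform, so the derivatives of the iterates converge as well. Theorem~\ref{upper} thus applies, in exact arithmetic, to nonsingular matrices with any Jordan structure. The sequence $X_{l+1}=X_l\,r(X_l^p)$, $X_0=A$, tends to $\sect_p(A)$ if every eigenvalue $\lambda$ of $A$ has $|\arg\lambda^p|<\pi-\eta$. Applying this to $A^{-1/p}$ shows that $X_{l+1}=X_l\,r(A^{-1}X_l^p)$, $X_0=I$, tends to $A^{1/p}$ if every eigenvalue has $|\arg\lambda|<\pi-\eta$.

\medskip

\textbf{Remark.} The lower bounds concern the degree of one fixed map of the form \eqref{it}. They do not cover maps that change from step to step, as in \cite{gaw}. For fixed $N$ we have found the order $1/\eta$ of $D_p(N,\eta)$ but not its asymptotic constant.

\end{document}
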